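# Convergence Analysis of the GALR PCA Algorithm with Online Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Ye and Kuang proved that the generalized adaptive learning rate (GALR) PCA algorithm converges when the correlation matrix is known exactly and $0<\xi<0.8$. We prove global convergence when the algorithm sees only the data. For i.i.d. data with finite variance and every $0<\xi<1$, we determine which eigenspace is reached, almost surely, from each initial vector. No density, noise excitation or eigengap is assumed. The range of $\xi$ is sharp, and independence cannot be weakened to stationarity. For several components and distinct eigenvalues, we prove that convergence from every full-rank initial matrix holds if and only if the data are irreducible. After $k$ samples the output is within $O_P(1/k)$ of batch PCA.

## Keywords

GALR PCA Algorithm, Online Data, Global Convergence, Saddle Avoidance

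## 1. Introduction

Oja's rule [1] extracts a principal component from data that arrive one at a time. Zufiria [2] and Yi et al. [3] studied it through a deterministic discrete time (DDT) system, in which the data are replaced by their correlation matrix $C$. Lv, Yi and Tan [4] introduced an adaptive learning rate that does not tend to zero. Zhu, Ye and Kuang [5] generalized it to the GALR algorithm and proved that its DDT system converges for $0<\xi<0.8$. They also ran the algorithm on the running sample correlation matrix, but gave only numerical evidence for that case.

The same iteration occurs elsewhere. Jedra and Shah [6] proved global linear convergence of one normalization at $\xi=1/2$. Its block forms include scaled gradient descent [7] [8] and the NIC algorithm of Miao and Hua [9], whose convergence for fixed $0<\xi<1$ was posed as a problem by Hua and Chen [10]. The deterministic convergence results in these works concern a fixed matrix.

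For online data, Chatterjee et al. [11] and Monnez and Skiredj [12] studied algorithms driven by running sample matrices, the latter with decreasing steps. Zhou, Liu and Xu [13] analyzed a minibatch relative of GALR by diffusion approximation. Pham, Rinaldo and Sarkar [14] obtained nearly optimal low-memory rates for bounded data and a random start.

The main difficulty is to exclude the wrong eigenvectors for a *given* initial value. Theorems of Pemantle's type [15] need noise that excites an unstable direction. Center-stable set theorems, such as that of Muşat and Boumal [16] (see also [17]), leave an unspecified null set of initial values. Here the errors are strongly dependent and may have infinite variance. They can also be discrete and miss every unstable direction.

Our main result, Theorem 3, overcomes this difficulty for every i.i.d. input with finite variance. It contains the theorem of [5] as the case of constant data. Theorem 4 treats several components, and Theorem 5 gives the convergence speed.

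The method is to resample $d$ observations and compare the resulting $2^d$ trajectories by a $d$-th order difference. It borrows the Lyapunov–Perron estimate and the approximation argument behind the Hewitt–Savage law [18]. The use of higher orders is in the spirit of Hörmander's condition [19]. Invariant subspaces play a role similar to the one they have in Furstenberg and Kifer [20].

## 2. The DDT System, Online Data and Invariant Subspaces

### 2.1. DDT System

Let $C\ne0$ have eigenvalues $\sigma=\lambda_1\ge\dots\ge\lambda_n\ge0$, orthonormal eigenvectors $v_i$ and top eigenspace $V_\sigma$. Put $A=aC+bI$ and $\alpha=1-\xi$. The DDT system of GALR iterates

$$w\mapsto \alpha w+\xi\,\frac{Cw}{w^TAw}.\tag{1}$$

Theorem 3 of [5] states that, for $0<\xi<0.8$ and $w(0)\notin V_\sigma^\perp$, the iterates converge to a vector of $V_\sigma$ with squared norm $\sigma/(a\sigma+b)$.

### 2.2. Online Data

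The data are a stationary ergodic sequence of positive semidefinite matrices $B_1,B_2,\dots$ with $\mathbb E\|B_1\|<\infty$ and $\mathbb EB_1=C$. The main case is $B_k=x(k)x^T(k)$ with $\mathbb E|x(k)|^2<\infty$. For a fixed $\delta\ge0$, put

$$C_k=\frac{\delta I+B_1+\dots+B_k}{k},\qquad A_k=aC_k+bI.\tag{2}$$

With $\delta=0$ this is the stationary scheme of [5, Section 4.4]. Almost surely $C_k\to C$ and every $B_k$ vanishes on $\ker C$. We work on this event.

Throughout Section 3 we assume that $0<\xi<1$ and that $A$ and all $A_k$ are positive definite. The latter holds if $a\ge0$ and $b>0$. It also holds if $a>0$, $b=0$, $\delta>0$ and $C\succ0$.

### 2.3. Invariant Subspaces

Let $\mathcal S$ be the support of the law of $B_1$, and let $\mathcal D$ be the span of the differences of its elements. The mean lies in the affine hull of $\mathcal S$, so $\mathcal S\subset C+\mathcal D$.

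A subspace $H$ is *data-invariant* if $BH\subset H$ for all $B\in\mathcal S$. Then $H^\perp$ is data-invariant too, and $C$ and all $C_k$ preserve both. For $B=xx^T$, the condition says that $x\in H\cup H^\perp$ almost surely. The data are *irreducible* if only $\{0\}$ and $\mathbb R^n$ are data-invariant.

## 3. The Online GALR PCA Algorithm

### 3.1. Algorithm Formulation

For an $n\times r$ weight matrix, define

$$W(k)=F(W(k-1),C_k),\qquad F(W,T)=\alpha W+\xi\,TW\,[W^T(aT+bI)W]^{-1}.\tag{3}$$

For $r=1$ we write $w(k)$, and (3) is the online algorithm of [5]. A deterministic initial value is *admissible* if either $C\succ0$ and $W(0)$ has rank $r$, or $r=1$ and $Cw(0)\ne0$.

The fixed points of $F(\cdot,C)$ satisfy $CW=WS$, where $S=W^TAW\succ0$. Diagonalizing $S$ shows that, up to an orthogonal factor on the right, the columns of $W$ are orthogonal eigenvectors of $C$. They have eigenvalues $\ell_j>0$ and squared norms $\ell_j/(a\ell_j+b)$.

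Thus the fixed points form finitely many disjoint compact sets $\mathcal M_\Lambda$, indexed by the lists $\Lambda=(\ell_1\ge\dots\ge\ell_r)$. We write $\mathcal M_*$ for the set with $\Lambda=(\lambda_1,\dots,\lambda_r)$. A sequence *approaches* a set if its distance from that set tends to zero.

**Lemma 1.** Let $z_k$ be a bounded sequence with limit set $\Omega$. Let a map $f$ and a real function $L$ be continuous near $\Omega$, with $z_{k+1}-f(z_k)\to0$. Then $f(\Omega)=\Omega$. If also $L\circ f\ge L$ on $\Omega$, and $L$ takes finitely many values where equality holds, then $L$ is constant on $\Omega$.

**Proof.** The first claim follows by taking subsequences. If $L$ is not constant on $\Omega$, choose $c$ strictly between its extreme values and outside the finite set. Then $L(z_k)\ge c>L(z_{k+1})$ infinitely often. A limit point of these $z_k$ satisfies $L(z)\ge c\ge L(f(z))\ge L(z)$, a contradiction. □

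### 3.2. Boundedness

**Theorem 1.** For an admissible initial value, all iterates of (3) are defined, and their singular values stay in a compact subinterval of $(0,\infty)$.

**Proof.** Write $W=W(k-1)$, $W_+=W(k)$ and $S=W^TA_kW$. The rank is preserved because

$$W^TA_kW_+S=\alpha S^2+\xi W^TA_kC_kW\succ0 .$$

Suppose $C\succ0$. For large $k$, put $G_k=A_kC_k^{-1}\succ0$. Expanding and keeping only the cross terms gives $W_+^TG_kW_+\succeq2\alpha\xi I$. This proves the lower bound.

Suppose $r=1$, and let $w'$ be the component of $w$ in the range of $C$. It never vanishes. For some $c>0$ and all large $k$, we have $C_k\succeq cI$ on that range and $C_k\preceq cI$ on $\ker C$. Hence $|w'|/|w|$ is eventually nondecreasing, and $w^TC_kw/S\ge c'>0$ for large $k$. Therefore

$$|w_+|\ge \frac{w^Tw_+}{|w|}\ge\alpha|w|+\frac{\xi c'}{|w|}\ge2\sqrt{\alpha\xi c'} .$$

In both cases $\|W_+\|\le\alpha\|W\|+K/\sigma_{\min}(W)$ with $K$ independent of $k$. The upper bound follows. □

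### 3.3. Global Convergence

**Lemma 2.** Let $C\succ0$ and let $X$ have rank $r$. Put $Y=CX(X^TCX)^{-1}$, $X_+=\alpha X+\xi Y$ and

$$L(X)=\det(X^TCX)/\det(X^TX).$$

Then $L(X_+)\ge L(X)$, with equality only if the column space of $X$ is $C$-invariant.

**Proof.** Put $S=X^TCX$, $N=Y^TY$ and $R=\alpha I+\xi N$. Since $X^TY=I$,

$$E:=X^TX-N^{-1}=(X-YN^{-1})^T(X-YN^{-1})\succeq0 .$$

We have $X^TCX_+=SR$, so a Schur complement gives $X_+^TCX_+\succeq RSR$. Also $X_+^TX_+=R^2N^{-1}+\alpha^2E$ and $\alpha^2R^{-2}N\prec N$. Hence

$$\begin{aligned}\det(X_+^TX_+)&=\det(R^2N^{-1})\det(I+\alpha^2E^{1/2}R^{-2}NE^{1/2})\\&\le\det(R^2N^{-1})\det(I+E^{1/2}NE^{1/2})=(\det R)^2\det(X^TX).\end{aligned}$$

This proves the inequality. Equality forces $E=0$, that is, $X=YN^{-1}$. □

**Theorem 2.** For an admissible initial value, $W(k)$ approaches one of the sets $\mathcal M_\Lambda$.

**Proof.** By Theorem 1, $W(k+1)-F(W(k),C)\to0$. If $C$ is singular, then $r=1$ and the kernel component is multiplied by factors tending to $\alpha$. It tends to zero, so we may project onto the range of $C$ and assume $C\succ0$.

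Put $G=AC^{-1}$. The substitution $X=G^{1/2}W$ turns $F(\cdot,C)$ into the map of Lemma 2. On invariant column spaces, $L$ is a product of $r$ eigenvalues of $C$. By Lemma 1, every limit point $X$ has an invariant column space.

At such a point $Y=X(X^TX)^{-1}$, so each singular value $t$ is sent to $\alpha t+\xi/t$. This strictly reduces $|\log t|$ unless $t=1$. The limit set is compact and is mapped onto itself, so all its singular values equal $1$.

Thus all limit points are fixed, and $W(k+1)-W(k)\to0$. The sets $\mathcal M_\Lambda$ are a positive distance apart, so only one is approached. □

**Lemma 3.** Let $W\in\mathcal M_\Lambda$, $S=W^TAW$ and $J=\partial_WF(W,C)$.

- If $C\succ0$, then $J$ is self-adjoint for the inner product $\operatorname{tr}(Z^TGZ')$. If $r=1$, it is self-adjoint for the usual inner product.
- Its eigenvalues are $1$, on the directions $W\Theta$ with $\Theta$ skew, together with $1-2\xi$ and the numbers $\alpha+\xi\lambda/\ell$. Here $Sq=\ell q$, $Cu=\lambda u$ and $W^Tu=0$, with $q,u\neq0$.
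- For such $u$ and $q$,

$$u^T(JZ)q=(\alpha+\xi\lambda/\ell)\,u^TZq.\tag{4}$$

**Proof.** Differentiation gives

$$JZ=\alpha Z+\xi CZS^{-1}-\xi W(Z^TAW+W^TAZ)S^{-1}.$$

This yields (4), $J(W\Theta)=W(\alpha\Theta-\xi\Theta^T)$ and $J(uq^T)=(\alpha+\xi\lambda/\ell)uq^T$. Since $W^TGW=I$, symmetric $\Theta$, skew $\Theta$ and the matrices $uq^T$ supply an orthogonal eigenbasis. For $r=1$, we have $J=\alpha I+\xi C/\ell-2\xi ww^T/|w|^2$. □

The next two lemmas concern a general map $\Phi(z,T)$, with $z$ in a Euclidean space. Call a compact set $\mathcal M$ *normal* if the following hold:

- $\Phi$ is smooth near $\mathcal M\times\{C\}$, and $\Phi(z,C)=z$ on $\mathcal M$.
- For some $\mu>1$ and all $z\in\mathcal M$, the operator $J_z=\partial_z\Phi(z,C)$ is self-adjoint with spectrum in $[-1,1]\cup[\mu,\infty)$.

Every $\mathcal M_\Lambda$ is normal by Lemma 3. For points $z^\omega$ indexed by $\omega\subset[d]=\{1,\dots,d\}$, put

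$$\Delta_{\mathcal I}z=\sum_{\omega\subset\mathcal I}(-1)^{|\mathcal I\setminus\omega|}z^\omega .$$

**Lemma 4.** Let $\mathcal M$ be normal, $d\ge1$, $\theta>1$ and $\theta^d<\mu$. There are $\varepsilon,K>0$ with the following property. Let $0<t\le\varepsilon$ and

$$z^\omega_m=\Phi(z^\omega_{m-1},T^\omega_m),\qquad T^\omega_m=T^\emptyset_m+\sum_{i\in\omega}h_{i,m},\qquad\|h_{i,m}\|\le t .$$

Suppose $\operatorname{dist}(z_m^\omega,\mathcal M)\le\varepsilon$ and $\|T_m^\omega-C\|\le\varepsilon$ for all $m$ and $\omega$. Suppose also $|\Delta_{\mathcal I}z_0|\le t^{|\mathcal I|}$ for all $\mathcal I\neq\emptyset$. Then

$$|\Delta_{\mathcal I}z_m|\le K(t\theta^m)^{|\mathcal I|}\qquad(m\ge0,\ \mathcal I\ne\emptyset).\tag{5}$$

**Proof.** We choose small constants $\gamma$, $c$ and $\varepsilon$, in this order. Take $c<1$ so that $\|\partial_z\Phi(z,T)-J_{\bar z}\|\le\gamma$ whenever $\bar z\in\mathcal M$, $|z-\bar z|\le5^dc$ and $\|T-C\|\le c$.

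Let $J_m$ be the Jacobian at a point of $\mathcal M$ nearest to $z_m^\emptyset$, and let $\pi_m$ be its spectral projection for $[\mu,\infty)$. This projection depends continuously on the point. Since $|z^\omega_{m+1}-z^\omega_m|=O(\varepsilon)$, we may assume $\|\pi_{m+1}-\pi_m\|\le\gamma$.

*Step 1: a linear estimate.* Let $\theta\le\tau\le\theta^d$, and suppose

$$|e_{m+1}-J_me_m|\le\gamma|e_m|+R\tau^m\qquad(0\le m<N).\tag{6}$$

Put $E=\max_{m\le N}\tau^{-m}|e_m|$ and $\beta=(1+\sup\|J_z\|)\gamma E+R$. Then

$$|\pi_{m+1}e_{m+1}|\ge\mu|\pi_me_m|-\beta\tau^m,\qquad|(I-\pi_{m+1})e_{m+1}|\le|(I-\pi_m)e_m|+\beta\tau^m .$$

Iterating the first inequality backward and the second forward gives

$$E\le|e_0|+\tau^{-N}|\pi_Ne_N|+\beta\Big(\frac1{\mu-\tau}+\frac1{\tau-1}\Big).$$

For small $\gamma$ it follows that

$$E\le2|e_0|+2\tau^{-N}|\pi_Ne_N|+O(R).\tag{7}$$

*Step 2: first differences.* Let $e_m=z_m^\omega-z_m^\emptyset$, so that $|e_0|\le2^dt$. While $|e_m|\le2c$, inequality (6) holds with $O(t)$ as its last term. If $|e_m|\le c$ for all $m$, take $\tau=\theta$ and let $N\to\infty$ in (7). This gives $|e_m|=O(t\theta^m)$.

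Otherwise, let $N$ be the first time that $|e_N|>c$. Then $|e_N|\le2c$ and $|e_{N+1}-e_N|=O(\varepsilon)$, so

$$(\mu-1)|\pi_Ne_N|\le|(J_N-I)e_N|\le\gamma|e_N|+O(\varepsilon).$$

Hence $|\pi_Ne_N|\le|e_N|/4$, and (7) gives $E=O(t)$. In particular $t\theta^N$ is bounded below by a positive constant, so for $m>N$ the desired bound follows from the boundedness of $\mathcal M$.

In all cases $|z_m^\omega-z_m^\emptyset|\le K_0t\theta^m$ for a constant $K_0\ge1$. This includes (5) for $|\mathcal I|=1$.

*Step 3: induction on $|\mathcal I|\ge2$.* Let $N$ be the largest integer with $K_0t\theta^N\le c$. For $m\ge N$, (5) follows from boundedness. For $m<N$ and $s\in[0,1]^{\mathcal I}$, put

$$\tilde z(s)=\sum_{\mathcal J\subsetneq\mathcal I}\Big(\prod_{i\in\mathcal J}s_i\Big)\Delta_{\mathcal J}z_m,\qquad\tilde T(s)=T^\emptyset_{m+1}+\sum_{i\in\mathcal I} s_ih_{i,m+1}.$$

Then $|\tilde z(s)-z_m^\emptyset|\le3^dc$. The function $\tilde z$ equals $z_m^\omega$ at every vertex except $\mathbf 1$, where it equals $z_m^{\mathcal I}-\Delta_{\mathcal I}z_m$. Writing $\partial_{\mathcal I}=\prod_{i\in\mathcal I}\partial_{s_i}$, we obtain

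$$\Delta_{\mathcal I}z_{m+1}=\int_{[0,1]^{\mathcal I}}\partial_{\mathcal I}\big[\Phi(\tilde z,\tilde T)\big]\,ds+\Phi(z_m^{\mathcal I},T_{m+1}^{\mathcal I})-\Phi(\tilde z(\mathbf 1),T_{m+1}^{\mathcal I}).$$

By induction, $\partial_{\mathcal J}(\tilde z,\tilde T)=O((t\theta^m)^{|\mathcal J|})$ for nonempty $\mathcal J\subset\mathcal I$. By the chain rule, the integral is $O((t\theta^m)^{|\mathcal I|})$. The remaining difference is within $\gamma|\Delta_{\mathcal I}z_m|$ of $J_m\Delta_{\mathcal I}z_m$.

Thus $e_m=\Delta_{\mathcal I}z_m$ satisfies (6) with $\tau=\theta^{|\mathcal I|}$ and $R=O(t^{|\mathcal I|})$. Since (5) holds at $m=0$ and $m=N$, (7) gives it in between. □

Let $z\in\mathcal M$, $1\le n_1<\dots<n_d$ and $D_1,\dots,D_d\in\mathcal D$. Define

$$z_0(s)=z,\qquad z_m(s)=\Phi\Big(z_{m-1}(s),\,C+\sum_{n_i\le m}s_iD_i\Big),\qquad\Gamma_m=\partial_{[d]}z_m(0).\tag{8}$$

We call $(\Gamma_m)$ a *response*. The point $z$ is *escapable* if some response, of any order $d$, has $\limsup|\Gamma_m|^{1/m}>1$.

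One may instead add $s_iD_i$ at time $n_i$ only. If $n_{i+1}-n_i\ge2$, multilinearity expresses this *pulse response* as a signed sum of $2^d$ responses. Its exponential growth therefore also implies escapability.

**Lemma 5.** Let the $B_k$ be i.i.d., and let $z(k)=\Phi(z(k-1),C_k)$ with $z(0)$ deterministic. If $\mathcal M$ is normal and all its points are escapable, then $z(k)$ approaches $\mathcal M$ with probability zero.

**Proof.** Fix $z\in\mathcal M$ and an exponentially growing response at $z$. By multilinearity, we may take $D_i=\hat B_i'-\hat B_i$ with $\hat B_i,\hat B_i'\in\mathcal S$. Choose $\theta>1$ with $\theta^d<\min(\mu,\limsup|\Gamma_m|^{1/m})$, and take $\varepsilon,K$ from Lemma 4. Put $\kappa=1+\max\|D_i\|$, and fix $m$ with

$$|\Gamma_m|>2K(\kappa\theta^m)^d.\tag{9}$$

Let $(B_j')$ be an independent copy of the data. Given $k$ and $\omega\subset[d]$, replace $B_{k+n_i}$ by $B'_{k+n_i}$ for $i\in\omega$, and call the resulting sequences $C_j^\omega$ and $z^\omega(j)$. They agree up to time $k$. Afterward they have the form in Lemma 4, with

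$$h_{i,l}=\mathbf 1_{l\ge n_i}\,\frac{B'_{k+n_i}-B_{k+n_i}}{k+l}.$$

For a neighborhood $U$ of $z$ and $0<\varepsilon'<\min(\varepsilon,1/2)$, consider three events.

(a) $z(k)\in U$.

(b) $\|B_{k+n_i}-\hat B_i\|<\varepsilon'$ and $\|B'_{k+n_i}-\hat B'_i\|<\varepsilon'$ for all $i$.

(c) $\mathcal E_k^\omega$ holds for every $\omega$. Here $\mathcal E_k^\omega$ means that $\operatorname{dist}(z^\omega(j),\mathcal M)\le\varepsilon'$ and $\|C_j^\omega-C\|\le\varepsilon'$ for all $j\ge k$.

Write $\Delta_{[d]}z(k+m)$ as the integral, over the unit cube, of a mixed derivative of the $m$-step map. Take $U$ and $\varepsilon'$ small and $k$ large. By continuity, the three events imply that $k^d\Delta_{[d]}z(k+m)$ is within $|\Gamma_m|/2$ of $\Gamma_m$. Together with (9), this contradicts Lemma 4 with $t=\kappa/k$. So the three events cannot hold together.

Let $\mathcal E$ be the event that $z(k)$ approaches $\mathcal M$. Choose events $\mathcal G_k$, determined by $B_1,\dots,B_k$, with $\mathbb P(\mathcal G_k\triangle\mathcal E)\to0$. Event (b) is independent of $B_1,\dots,B_k$, and its probability $p>0$ does not depend on $k$. Resampling preserves the law of the data and leaves $\mathcal G_k$ unchanged. Hence

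$$p\,\mathbb P(\mathcal G_k,\ z(k)\in U)\le\sum_\omega\mathbb P(\mathcal G_k\setminus\mathcal E_k^\omega)=2^d\,\mathbb P(\mathcal G_k\setminus\mathcal E_k^\emptyset)\to0 .$$

Thus $\mathbb P(\mathcal E,\ z(k)\in U)\to0$. Finitely many such $U$ cover $\mathcal M$, and on $\mathcal E$ the sequence eventually stays in their union. Therefore $\mathbb P(\mathcal E)=0$. □

We can now prove the main result.

**Theorem 3.** Let $r=1$ and $0<\xi<1$, let the $B_k$ be i.i.d., and let $Cw(0)\ne0$. Let $\mathcal V$ be the smallest data-invariant subspace containing $w(0)$, and let $\sigma_{\mathcal V}$ be the largest eigenvalue of $C$ on $\mathcal V$. Then almost surely $w^T(k)A_kw(k)\to\sigma_{\mathcal V}$, and $w(k)$ approaches

$$\Big\{v\in\mathcal V:\ Cv=\sigma_{\mathcal V}v,\ \ |v|^2=\frac{\sigma_{\mathcal V}}{a\sigma_{\mathcal V}+b}\Big\}.\tag{10}$$

If $\sigma_{\mathcal V}$ is simple on $\mathcal V$, then $w(k)$ converges. Moreover, $\sigma_{\mathcal V}=\sigma$ for every $w(0)\notin V_\sigma^\perp$. If the data are irreducible, then $\sigma_{\mathcal V}=\sigma$ for every $w(0)\neq0$.

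**Proof.** Split $\mathcal V$ orthogonally into minimal nonzero data-invariant subspaces. By the minimality of $\mathcal V$, the vector $w(0)$ has a nonzero component in each. One of them, $H$, contains a unit vector $u$ with $Cu=\sigma_{\mathcal V}u$.

Let $y(k)$ be the normalized $H$-component of $w(k)$. The pair $z=(w,y)$ evolves by

$$\Phi((w,y),T)=\Big(Mw,\frac{My}{|My|}\Big),\qquad M=M(w,T)=\alpha I+\frac{\xi T}{w^T(aT+bI)w}.$$

*Step 1: the possible limits.* By Theorem 2, $w(k)$ approaches $\mathcal M_\lambda$ for a random eigenvalue $\lambda>0$. Since $w(k)\in\mathcal V$, we have $\lambda\le\sigma_{\mathcal V}$. Also $M(w(k-1),C_k)\to M_\lambda:=\alpha I+\xi C/\lambda\succ0$.

For unit $y$ we have $|M_\lambda y|^2\le|M_\lambda^2y|$, with equality only at eigenvectors of $C$. Lemma 1 with $L(y)=|M_\lambda y|$ shows that $y(k)$ approaches a single eigenspace, with eigenvalue $\lambda'$ say. So $z(k)$ approaches one of the finitely many sets

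$$\mathcal M=\mathcal M_\lambda\times\{y\in H:|y|=1,\ Cy=\lambda'y\}.$$

When $T=C$ and $y$ is an eigenvector, $My/|My|$ does not depend on $w$. Hence the Jacobian on $\mathcal M$ is block diagonal. Its second block is the positive semidefinite matrix $(I-yy^T)M_\lambda/(\alpha+\xi\lambda'/\lambda)$. By Lemma 3, $\mathcal M$ is normal.

*Step 2: exclusion of $\lambda'<\sigma_{\mathcal V}$.* Fix $(w,y)$ in such a set $\mathcal M$. Then $u^Ty=0$. By the minimality of $H$, products of matrices from $\mathcal S\subset C+\mathcal D$, applied to $y$, span $H$. So there is a least $d\ge1$ such that

$$u^TD_d\,p_{d-1}(C)\,D_{d-1}\cdots p_1(C)\,D_1y\ne0\tag{11}$$

for some $D_i\in\mathcal D$ and polynomials $p_i$. Since $M_\lambda$ is invertible, its positive powers span all polynomials in $C$. We may therefore take $p_i(C)=M_\lambda^{l_i}$ with $l_i\ge1$.

Apply pulses $s_iD_i$ at times satisfying $n_{i+1}-n_i=l_i+1$. Then $y_m(s)$ is a smooth scalar multiple of

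$$(\alpha I+\eta_m(s)T_m(s))\cdots(\alpha I+\eta_1(s)T_1(s))\,y,$$

where $T_j(s)$ are the inputs and $\eta_j(s)$ are smooth scalars with $\eta_j(0)=\xi/\lambda$.

Expand this product. By the minimality of $d$, every term that omits some $D_i$ is orthogonal to $u$. The other terms contain the factor $s_1\cdots s_d$. Hence, for $m\ge n_d$,

$$\partial_{[d]}\,u^Ty_m(0)=c\,\Big(\frac{\alpha+\xi\sigma_{\mathcal V}/\lambda}{\alpha+\xi\lambda'/\lambda}\Big)^m,$$

where $c$ is a nonzero multiple of the number in (11). So $(w,y)$ is escapable. By Lemma 5, $\lambda'=\sigma_{\mathcal V}$ almost surely.

*Step 3: identification of $\lambda$.* The norm of the $H$-component of $w(k)$ is now multiplied by factors tending to $\alpha+\xi\sigma_{\mathcal V}/\lambda$. Theorem 1 forces $\lambda\ge\sigma_{\mathcal V}$, so $\lambda=\sigma_{\mathcal V}$.

If this eigenvalue is simple on $\mathcal V$, the set (10) has two points. Convergence then follows from $w(k+1)-w(k)\to0$. Finally, $\mathcal V$ is $C$-invariant, so it contains the projection of $w(0)$ on $V_\sigma$. For irreducible data, $C\succ0$ and $\mathcal V=\mathbb R^n$. □

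**Remark.** Take $B_k\equiv C$ and $\delta=0$. Then $\mathcal V$ is the Krylov space of $w(0)$, on which all eigenvalues are simple. So (1) converges for all $0<\xi<1$, to an eigenvector for the largest eigenvalue present in $w(0)$. This recovers the theorem of [5] and proves the behavior on $V_\sigma^\perp$ observed there numerically. If $b=0$ and $C$ is singular, the kernel component in (1) decouples and decays as $\alpha^k$, so that case follows too.

### 3.4. Several Principal Components

We say that (3) *succeeds* if $W(k)$ approaches $\mathcal M_*$. When $\lambda_r>\lambda_{r+1}$, this means

$$W(k)W^T(k)\to\sum_{i\le r}\frac{\lambda_i}{a\lambda_i+b}\,v_iv_i^T .$$

Since $F(WQ,T)=F(W,T)Q$ for orthogonal $Q$, the algorithm induces a smooth map on the manifold of matrices $P=WW^T$ of rank $r$. Its Jacobian at a fixed point is that of Lemma 3 with the skew directions removed.

**Theorem 4.** Let $C\succ0$, $1\le r<n$ and $0<\xi<1$.

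(i) For every positive semidefinite sequence $C_k\to C$, the algorithm succeeds from Lebesgue-almost every $W(0)$.

(ii) Let the $B_k$ be i.i.d., with $\mathbb P(u^TB_1v\ne0)>0$ for all eigenvectors $u,v$ of $C$ with different eigenvalues. Then the algorithm succeeds almost surely from every $W(0)$ of rank $r$. This applies whenever $B_1=xx^T$ and $x$ has a density.

(iii) Let $B_k=x(k)x^T(k)$ be i.i.d., and let $C$ have distinct eigenvalues. Then the algorithm succeeds almost surely from every $W(0)$ of rank $r$ if and only if the data are irreducible.

**Proof.** By Theorem 2, success follows once each $\mathcal M=\mathcal M_\Lambda\ne\mathcal M_*$ is excluded. At every $W\in\mathcal M$, we can choose $u,q$ in (4) with $\lambda>\ell$. Put $v=Wq$, so that $Cv=\ell v$.

(i) Apply Lemma 4 with $d=1$, and fix $m$ with $\mu^m>2K\theta^m$. Decrease $\varepsilon$ so that, for states and inputs within $\varepsilon$ of $\mathcal M$ and $C$, the derivative of the $m$-step map has norm greater than $K\theta^m$.

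For large $k$, let $Z_k$ be the closed set of states at time $k$ whose trajectories stay within $\varepsilon$ of $\mathcal M$. By Lemma 4, the $m$-step map is locally $K\theta^m$-Lipschitz on $Z_k$. At a density point of $Z_k$, its derivative would have norm at most $K\theta^m$. So $Z_k$ is null.

Each $F(\cdot,C_j)$ is rational, and its derivative at $tW$ tends to $\alpha$ times the identity as $t\to\infty$. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. Pulling all the $Z_k$ back to time zero proves (i).

(ii) The variable $u^TB_1v$ has mean zero and is not almost surely zero. So $u^TDv\ne0$ for some $D\in\mathcal D$. For a single pulse $sD$ at time $1$, differentiating (3) and using (4) gives

$$u^T\Gamma_mq=(\xi/\ell)\,(\alpha+\xi\lambda/\ell)^{m-1}\,u^TDv .$$

Thus $W$ is escapable, and Lemma 5 applies.

(iii) Suppose $H$ is a proper nonzero data-invariant subspace. A matrix with $j$ columns in $H$ and $r-j$ columns in $H^\perp$ keeps this form. At least two values of $j$ are possible, and only one is compatible with the principal subspace. This proves necessity.

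Now let the data be irreducible, and suppose some $W\in\mathcal M$ is not escapable. By Lemma 5, it suffices to reach a contradiction.

*Step 1: local coordinates.* The fixed point $WW^T$ is hyperbolic by Lemma 3. For $T$ near $C$, it continues analytically to a fixed point $P(T)$. The vectors $u,v$, normalized, continue to unit eigenvectors $u(T),v(T)$.

We use the stable manifold theorem [21]: for a smooth family of maps, not necessarily invertible, the local stable manifold of a hyperbolic fixed point is invariant, tangent to the stable subspace, and smooth jointly with the parameter.

This gives coordinates $\phi(P,T),\psi(P,T)$, vanishing at $P(T)$, in which $\phi_+=U\phi$, and $\psi_+=V\psi$ on $\{\phi=0\}$. Here $U,V$ are smooth matrix functions. At the base point, their eigenvalues lie outside and inside the unit circle, respectively.

*Step 2: an identity for the eigenvectors.* Call the list of derivatives $\partial_{\mathcal I}$ at $s=0$, for $\mathcal I\subset[d]$, the *jet* of a function of $s$. In (8), put $P_m=W_mW_m^T$ and $T^j=C+\sum_{i\le j}s_iD_i$. By assumption, the jet of $P_m$ grows subexponentially.

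For $m\ge n_d-1$, the jet of $\phi(P_m,T^d)$ must vanish. Otherwise $\phi_+=U\phi$ would make a nonzero entry with minimal $\mathcal I$ grow exponentially. Then $\psi_+=V\psi$ and induction on $|\mathcal I|$ show that the jet of $P_m$ converges to that of $P(T^d)$.

Apply this convergence to the first $d-1$ perturbations, and let $n_d\to\infty$ in the vanishing jet of $\phi(P_{n_d-1},T^d)$. We find that the jet of $\phi(P(T^{d-1}),T^d)$ vanishes. Since $\phi(P(T),T)=0$, its top entry is $-\partial_{D_1}\cdots\partial_{D_{d-1}}g_{D_d}(C)$, where

$$g_D(T)=\partial_P\phi(P(T),T)\,P'(T)[D].$$

So each $g_D$, $D\in\mathcal D$, vanishes to infinite order at $C$ along $\mathcal D$.

By (4), the functional $\dot P\mapsto u(T)^T\dot Pv(T)$ annihilates the stable subspace. It is therefore a smooth combination of the rows of $\partial_P\phi$. Its value on $P'(T)[D]$ is a nonvanishing smooth multiple of $u(T)^TDv(T)$. This last function is analytic, so it vanishes near $C$ in $C+\mathcal D$.

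Take $D=xx^T-T$, and use the invariance of eigenvectors under scaling of $T$. We get

$$(u(T)^Tx)\,(v(T)^Tx)=0\tag{12}$$

for all $x$ in the support and all $T$ in a ball $\mathcal N$ about $C$ in $\mathbb RC+\mathcal D$.

*Step 3: irreducibility.* Let $\mathcal U$ be the span of the vectors $u(T)$, $T\in\mathcal N$. Suppose $x$ is in the support and $x^Tu(T)\ne0$ for some $T\in\mathcal N$. For small $t>0$, the vector $u(T+txx^T)$ is proportional to $(\lambda(t)I-T)^{-1}x$, and its eigenvalue $\lambda(t)$ fills an interval. So the rational function $(\zeta I-T)^{-1}x$ takes all its values in $\mathcal U$. Multiplying by $\zeta$ and letting $\zeta\to\infty$ gives $x\in\mathcal U$.

Thus $\mathcal U$ is data-invariant, and $\mathcal U=\mathbb R^n$. Likewise, the vectors $v(T)$ span $\mathbb R^n$. For $x\ne0$, neither analytic factor in (12) vanishes identically, a contradiction. □

### 3.5. Convergence Speed

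Let $\Pi(k)$ be the orthogonal projection on the columns of $W(k)$. Let $\hat\Pi_k$ be the batch PCA estimate, that is, the projection on the top $r$ eigenvectors of $C_k$.

**Theorem 5.** Suppose $\lambda_r>\lambda_{r+1}$ and the algorithm succeeds almost surely. Then $\|\Pi(k)-\hat\Pi_k\|=O_P(1/k)$. For $j\le r<i$ and $\rho_{ij}=1-\xi+\xi\lambda_i/\lambda_j$,

$$k\,v_i^T(\Pi(k)-\hat\Pi_k)v_j=-\frac1{\lambda_j-\lambda_i}\sum_{l=0}^{k-1}\rho_{ij}^{\,l+1}\,v_i^TB_{k-l}v_j+o_P(1).\tag{13}$$

**Proof.** Let $P(T)$ be the principal fixed point for $T$ near $C$, and work in a chart around $P(C)$. By Lemma 3, the induced Jacobian $\bar J$ satisfies $\|\bar J\|<\rho<1$ in some norm. Put $e_k=W(k)W^T(k)-P(C_k)$. Almost surely,

$$e_k=(\bar J+o(1))\big(e_{k-1}-P(C_k)+P(C_{k-1})\big),\qquad k(C_k-C_{k-1})=B_k-C_{k-1}.$$

Define $g_0=0$ and $g_k=\bar J(g_{k-1}-P'(C)[B_k-C])$. Then $Y_k=1+\|B_k\|+|g_{k-1}|$ is bounded in $L^1$. For large $k$,

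$$|ke_k-g_k|\le\rho\,|(k-1)e_{k-1}-g_{k-1}|+\varepsilon_kY_k,$$

where $\varepsilon_k\to0$ almost surely. Iterating from time $\lfloor k/2\rfloor$ bounds the left side by

$$o_P(1)+\Big(\sup_{l>k/2}\varepsilon_l\Big)\sum_{l\le k}\rho^{k-l}Y_l=o_P(1).$$

The projection $\Pi$ is a smooth function of $P$, so $k(\Pi(k)-\hat\Pi_k)=\Pi'[g_k]+o_P(1)$. By (4), the functional $v_i^T\Pi'[\cdot]v_j$ is a left eigenvector of $\bar J$ with eigenvalue $\rho_{ij}$. By first-order eigenvector perturbation, its value on $P'(C)[D]$ is $v_i^TDv_j/(\lambda_j-\lambda_i)$. This gives (13). □

In particular, for i.i.d. data with $\mathbb E\|B_1\|^2<\infty$, the online estimate has the same $\sqrt k$-scale Gaussian limit as batch PCA. No tuning to the eigengap is needed.

## 4. Examples

The following exact examples illustrate the theory and test its hypotheses. We take $a=\delta=0$ and $b=1$.

### 4.1. Noise That Misses the Unstable Direction

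Let $x$ be uniform on the eight points $(\pm3,\pm1,0)$ and $(0,\pm1,\pm2)$. Then $C=\operatorname{diag}(4.5,1,2)$. At the fixed point $\sqrt2\,e_3$, the only unstable direction is $e_1$, and $e_1^TC_ke_3=0$ for all $k$. So there is no first-order excitation. The data are irreducible, however, and Theorem 3 gives convergence to $\pm\sqrt{4.5}\,e_1$ from every nonzero start.

### 4.2. The Range of $\xi$ Is Sharp

For $n=1$ and $x=\pm1$, the map is $w\mapsto(1-\xi)w+\xi/w$. If $\xi=1$, every nonfixed orbit has period two. If $\xi>1$, the fixed points $\pm1$ have multiplier $1-2\xi<-1$. Only the countably many orbits that land on them converge.

### 4.3. Independence Is Needed

Let $x(k)=\pm(2,(-1)^{k+\zeta})$, with independent fair signs and a fair bit $\zeta$. These data are stationary and ergodic, with $C=\operatorname{diag}(4,1)$. On the event $\zeta=1$, every $C_k$ has nonnegative entries, and $C_1$ has positive entries.

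On this event, start from $e_2$. The first coordinate becomes positive, and is then multiplied at each step by at least $\alpha+4\xi/|w|^2$. By Theorems 1 and 2, $w(k)\to2e_1$. By symmetry, $-e_2$ is attracted to $-2e_1$.

The basins of $\pm2e_1$ are open, because for large $k$ the maps contract small balls around these points into themselves. Two disjoint nonempty open sets cannot cover the unit circle. So some unit vector other than $\pm e_2$ lies in neither basin. It is outside $V_\sigma^\perp$, yet it fails with probability at least $1/2$.

### 4.4. The Offline Criterion Fails for Two Components

The natural block version of $w(0)\notin V_\sigma^\perp$ is that $[v_1,\dots,v_r]^TW(0)$ is nonsingular. Offline, this is insufficient for every $0<\xi<1$.

Let $C_k\equiv C=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1>\lambda_2>\lambda_3>0$. Choose $s_1>s_2>0$ with $\lambda_2\lambda_3<\alpha^2s_1s_2/\xi^2<\lambda_1\lambda_3$, and put

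$$\kappa_i=\frac{\alpha+\xi\lambda_i/s_2}{\alpha+\xi\lambda_i/s_1},\qquad(t_1,t_2,t_3)=(\kappa_1^{-1},\kappa_2^{-1},-\kappa_3^{-1}).$$

The sign of $\kappa_i\kappa_3-s_1/s_2$ is that of $\xi^2\lambda_i\lambda_3-\alpha^2s_1s_2$. Hence $t_1|t_3|<s_2/s_1<t_2|t_3|$. The mean-zero law on $\{t_i,t_3\}$ has variance $t_i|t_3|$. Mixing these two laws gives probabilities $p_i>0$ with $\sum p_it_i=0$ and $\sum p_it_i^2=s_2/s_1$.

Let row $i$ of $W(0)$ be $\sqrt{s_1p_i}\,(1,t_i)$. The top $2\times2$ block is nonsingular, and $W^T(0)W(0)=\operatorname{diag}(s_1,s_2)$. The rows of $W(1)$ are multiples of $(1,1)$, $(1,1)$ and $(1,-1)$. After a right rotation, one column lies in $\operatorname{span}(e_1,e_2)$ and the other lies on $e_3$. This form persists, so the algorithm fails.

With Gaussian data of covariance $C$, the same start succeeds almost surely by Theorem 4.

## 5. Conclusion

The convergence theorem of [5] holds almost surely for the online algorithm itself, on the sharp range $0<\xi<1$, for all i.i.d. data with finite variance. The limiting eigenvalue depends on the initial vector only through the data-invariant subspace that it generates. For several components and distinct eigenvalues, irreducibility is exactly the condition for success from every full-rank start.

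The results are asymptotic, and storing $C_k$ takes $O(n^2)$ memory. For $r\ge2$ they concern $WW^T$, not the individual columns. We do not know whether the assumption of distinct eigenvalues can be removed from the sufficiency part of Theorem 4(iii).
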